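# A Classification of the Syntactically Independent, Conservative Extensions of Rational Closure for EL⊥

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational Closure (RC) for the description logic EL⊥ is tractable, treats ontologies with the same ranked models alike, and is unaffected by conservative extensions of the TBox. Its weakness is that exceptional classes inherit too little. Casini, Straccia and Meyer remarked that they knew of no stronger closure with the second of these properties.

We determine all extensions of RC for EL⊥ that keep both invariance properties, preserve consistency and obey three elementary inference rules. They correspond bijectively to symmetric selection rules on finite structures obtained from a canonical form of the ontology. We exhibit two that are strictly stronger than RC and run in polynomial time. The classification also shows where improvement stops: no closure in the class solves the red blood cell example of Casini et al. For concepts whose conflicts are all settled by overriding, we determine exactly when an otherwise unconstrained property can be inherited, and one of our two closures attains this limit.

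## 1 Introduction

Defeasible description logics (DLs) allow an ontology to state what typically holds. Their basic inference relation is Rational Closure [13]. Casini, Straccia and Meyer [5] showed that RC for EL⊥ can be decided with polynomially many classical subsumption tests. They also proved that RC is *syntactically independent*, meaning that it depends only on the ranked models of the ontology, and that it is unaffected by the auxiliary names introduced during normalisation.

RC suffers from the *drowning effect*: a class that is atypical in one respect also loses unrelated typical properties.

**Example 1.** Mammalian red blood cells are vertebrate red blood cells. The latter typically have a membrane and a nucleus, while the former typically lack a nucleus. Writing ⇝ for defeasible inclusion, the core of the running example of [5] is

> 𝒦₁: Mam ⊑ Vert, Nuc ⊓ NoNuc ⊑ ⊥, Vert ⇝ Mem, Vert ⇝ Nuc, Mam ⇝ NoNuc.

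Let 𝒦₂ be obtained by adding Vert ⊑ Cell and replacing Vert ⇝ Mem with Cell ⇝ Mem. RC derives Mam ⇝ Mem from neither ontology. ∎

The remedy in [5] is a second tractable closure, which reads an inheritance net off the syntax of the axioms. The authors remark that they know of no syntactically independent closure extending RC other than RC itself [5, Section 4]. One could of course choose an arbitrary representative of each class of equivalent ontologies and apply any closure to it. The real question is how much can be gained while keeping the other properties of RC.

We answer this question for the *invariant extensions* of RC. These are the closures that contain RC, obey three elementary rules, preserve consistency, are syntactically independent, and are unaffected by conservative extensions of the TBox (Definition 1). Our contributions are the following.

1. Every defeasible EL⊥ ontology has a canonical form, unique up to classical equivalence and computable in polynomial time. It groups the defaults into *blocks* (Proposition 4).
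2. We classify all invariant extensions of RC, with no assumption on their computability (Theorem 5). This describes exactly which conclusions any of them can draw (Corollary 6). None derives Mam ⇝ Mem from 𝒦₁.
3. We construct two invariant extensions that derive Mam ⇝ Mem from 𝒦₂ and need only polynomially many EL⊥ subsumption tests. One is given by a ranked model, as RC is. The other is optimal, in the senses of Propositions 8 and 9, for concepts whose conflicts are all settled by overriding.
4. The gain on 𝒦₂ depends on the restricted language: no invariant extension of RC for ALC achieves it (Proposition 10).

Section 2 recalls RC. Section 3 gives the canonical form and Section 4 the classification. Section 5 presents the tractable closures, and Section 6 examines the assumptions. Sections 7 and 8 discuss related work and conclude. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Defeasible EL⊥

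**Syntax.** We assume infinitely many concept names A and role names r. Concepts are given by

> C, D → A | ⊤ | ⊥ | C ⊓ D | ∃r.C.

An *ontology* 𝒦 = ⟨𝒯, 𝒟⟩ consists of a finite TBox 𝒯 of general concept inclusions (GCIs) C ⊑ D and a finite DBox 𝒟 of *defaults* E ⇝ F. We call E the *antecedent* of the default.

**Semantics.** A *ranked interpretation* R is a classical interpretation together with a map from its domain to ℕ. We write min_R(C) for the set of elements of least rank in C^R. The *height* of C is that rank, or ∞ if C^R is empty. GCIs are interpreted classically, and R satisfies E ⇝ F if min_R(E) ⊆ F^R.

We write 𝒦 ⊨ α if all ranked models of 𝒦 satisfy α. Ontologies with the same ranked models are *rank equivalent*. We abbreviate 𝒦 ⊨ C ⊑ D by C ⊑_𝒦 D, and write ≡_𝒦 for the associated equivalence. When 𝒦 is understood, C is called *satisfiable* unless C ⊑_𝒦 ⊥.

### 2.2 Rational Closure in EL⊥

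For a set S of defaults, let H(S) be the ALC concept ⊓{¬E ⊔ F | E ⇝ F ∈ S}. We use the following results, together with the tractability of classical EL⊥ subsumption [1].

**Proposition 1** ([5, Sections 2.2, 3 and 4]). *From 𝒦 one can compute in polynomial time, using EL⊥ subsumption tests, a set 𝒟′ ⊆ 𝒟 with the following properties. Put 𝒯′ = 𝒯 ∪ {E ⊑ ⊥ | E ⇝ F ∈ 𝒟 ∖ 𝒟′}.*

1. *⟨𝒯′, 𝒟′⟩ is rank equivalent to 𝒦.*
2. *The sequence S₀ = 𝒟′, S_{i+1} = {E ⇝ F ∈ S_i | 𝒯′ ⊨ E ⊓ H(S_i) ⊑ ⊥} reaches ∅.*
3. *If 𝒯′ ⊨ C ⊑ ⊥, every C ⇝ D is in the RC of 𝒦. Otherwise, let k be least with 𝒯′ ⊭ C ⊓ H(S_k) ⊑ ⊥. Then C ⇝ D is in the RC iff 𝒯′ ⊨ C ⊓ H(S_k) ⊑ D.*

*Moreover, rank equivalent ontologies have the same RC.*

From now on we denote these two sets by 𝒯• and 𝒟•. The number k is the *rank* of C, and the defaults in S_i ∖ S_{i+1} have rank i.

It is convenient to avoid negation. Let C[S] be obtained from C by forward chaining: while S contains an unused default E ⇝ F such that the current concept is ⊑_𝒦 E, add the conjunct F. Call X *closed under S* if X ⊑_𝒦 E implies X ⊑_𝒦 F for all E ⇝ F ∈ S. Up to ≡_𝒦, the concept C[S] is the most general one that is subsumed by C and closed under S. In particular, strengthening C or enlarging S can only strengthen C[S].

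**Lemma 2.**

1. *C ⊑_𝒦 D iff 𝒯• ⊨ C ⊑ D.*
2. *𝒟• consists of the defaults of 𝒟 with satisfiable antecedent.*
3. *𝒯• ⊨ C ⊓ H(S) ⊑ D iff C[S] ⊑_𝒦 D.*

For a satisfiable C of rank k, put rc(C) = C[S_k]. Then C ⇝ D is in the RC iff rc(C) ⊑_𝒦 D.

## 3 A Canonical Form for Defeasible EL⊥

The defaults Vert ⇝ Mem and Vert ⇝ Nuc have the same ranked models as Vert ⇝ Mem ⊓ Nuc. Defaults with different antecedents can be tied together in a similar way. We first find all such ties.

For a set G of defaults, put

> P_G = ⊓{E ⊓ F | E ⇝ F ∈ G}.

The *graph* of a partition of a set of defaults has the parts as its vertices. It has an edge G → G′ if G ≠ G′ and P_G ⊑_𝒦 E for some antecedent E of G′.

**Procedure** CanonicalForm(𝒦)

1. Compute 𝒯• and 𝒟•, and partition 𝒟• into singletons.
2. While the graph has a directed cycle, replace the parts on that cycle by their union. Call the final parts *blocks*.
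3. For each block G, take the most general antecedents E of G, one from each ≡_𝒦-class. Put E ⇝ P_G into 𝒟° unless E ≡_𝒦 P_G.
4. Return 𝒦° = ⟨𝒯•, 𝒟°⟩.

We call the members of 𝒟° *canonical defaults*.

**Example 2.** Up to repeated conjuncts, the canonical defaults of 𝒦₁ are

> Vert ⇝ Vert ⊓ Mem ⊓ Nuc and Mam ⇝ Mam ⊓ NoNuc.

In 𝒦₂ each default is a block of its own. Over the empty TBox, the defaults A ⇝ B, A ⊓ B ⇝ F and F ⇝ A form one block, with canonical defaults A ⇝ A ⊓ B ⊓ F and F ⇝ A ⊓ B ⊓ F. ∎

A satisfiable concept B *belongs to* a block G if P_G ⊑_𝒦 B ⊑_𝒦 E for some antecedent E of G. It belongs to at most one block, since two such blocks would form a cycle. The *prototype* B^♯ is P_G if B belongs to G, and is B if B belongs to no block.

**Proposition 3.** *For satisfiable B, we have 𝒦 ⊨ B ⇝ D iff B^♯ ⊑_𝒦 D.*

**Proposition 4.** *The ontology 𝒦° is computable in polynomial time, is rank equivalent to 𝒦, and satisfies |𝒟°| ≤ |𝒟|. Two ontologies are rank equivalent iff they entail the same GCIs and their canonical defaults coincide up to equivalence of concepts.*

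In particular, the choices made by the procedure do not matter, and no ontology rank equivalent to 𝒦 has fewer defaults than 𝒦°.

## 4 The Invariant Extensions of Rational Closure

### 4.1 Invariance

A *closure* is any relation 𝒦 ⊢ C ⇝ D between ontologies and defaults.

**Definition 1.** A closure is an *extension of RC* if the following hold for every 𝒦 = ⟨𝒯, 𝒟⟩.

- **(E1)** It derives every member of the RC of 𝒦.
- **(E2)** Its conclusions are closed under three rules. From C ⇝ D and C ⇝ D′, infer C ⇝ D ⊓ D′. From C ⇝ D and 𝒯 ⊨ D ⊑ D′, infer C ⇝ D′. From C ⇝ D and 𝒯 ⊨ C ≡ C′, infer C′ ⇝ D.
- **(E3)** It derives C ⇝ ⊥ only if C ⊑_𝒦 ⊥.

The extension is *invariant* if it also satisfies the following.

- **(SI)** *Syntactic independence.* Rank equivalent ontologies have the same conclusions.
- **(CE)** *Conservativity.* Let 𝒦′ = ⟨𝒯 ∪ 𝒯′, 𝒟⟩ and let α be a default. Suppose that 𝒦 and 𝒦′ entail the same GCIs over the names occurring in 𝒦 or α. Then 𝒦 ⊢ α iff 𝒦′ ⊢ α.

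Condition (CE) holds for any closure computed from 𝒟 and α by ⊑_𝒦-tests on concepts built from their names. By Lemma 2, this includes RC and any refinement that uses such tests to choose sets S ⊆ 𝒟• and then reasons from C[S].

The two invariance conditions interact strongly. The next example is a Horn version of the symmetry argument behind Weydert's exceptional inheritance paradox [16].

**Example 3.** Suppose that an invariant extension derives Mam ⇝ Mem from 𝒦₁. Take a new name Mem′ and add

> Nuc ⊓ Mem ≡ Nuc ⊓ Mem′ and NoNuc ⊓ Mem ⊓ Mem′ ⊑ ⊥.

This is conservative, because Mem′ can be interpreted as Nuc ⊓ Mem. The enlarged TBox is symmetric in Mem and Mem′. In the presence of Vert ⇝ Nuc, it also makes Vert ⇝ Mem and Vert ⇝ Mem′ interchangeable. Invariant extensions respect renaming (Lemma 14), so we obtain both Mam ⇝ Mem and Mam ⇝ Mem′. Together with Mam ⇝ NoNuc this gives Mam ⇝ ⊥, contrary to (E3). ∎

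### 4.2 The Classification

Let C be satisfiable, and enumerate the canonical defaults of 𝒦 as E₁ ⇝ P₁, …, E_m ⇝ P_m. Introduce *labels* c, e₁, …, e_m, p₁, …, p_m, and put

> ⟦c⟧ = C, ⟦e_i⟧ = E_i, ⟦p_i⟧ = P_i.

For a set t of labels, ⟦t⟧ is the conjunction of the corresponding concepts, with ⟦∅⟧ = ⊤.

**Definition 2.** A set t of labels is a *type* if ⟦t⟧ is satisfiable and t contains every label λ with ⟦t⟧ ⊑_𝒦 ⟦λ⟧. The *skeleton* of (𝒦, C) is the pair s = (m, Θ), where Θ is the set of types.

A permutation π of {1, …, m} acts on labels by fixing c and sending e_i, p_i to e_{π(i)}, p_{π(i)}. It therefore acts on types and skeletons. It is an *automorphism* of s if πs = s. By Proposition 4, the ranked models of 𝒦 and the concept C determine the skeleton up to permutation.

For any sets u and v of labels, ⟦u⟧ is satisfiable iff some type contains u. Also, ⟦u⟧ ⊑_𝒦 ⟦v⟧ iff every type containing u contains v. Computing rc(C) from 𝒦° requires only tests of these two kinds. Hence the skeleton determines a type t_rc with ⟦t_rc⟧ ≡_𝒦 rc(C), and does so compatibly with permutations.

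**Definition 3.** A *selection function* σ assigns to each skeleton s a non-empty set σ(s) of types such that:

1. every member of σ(s) contains t_rc;
2. no member of σ(s) properly contains another;
3. σ(πs) = πσ(s) for every permutation π.

We write 𝒦 ⊢_σ C ⇝ D if C is unsatisfiable, or if ⟦t⟧ ⊑_𝒦 D for all t ∈ σ(s), where s is the skeleton of (𝒦, C).

Our main result is that this construction is exhaustive.

**Theorem 5.** *The map σ ↦ ⊢_σ is a bijection from the selection functions to the invariant extensions of RC for EL⊥.*

RC itself corresponds to σ(s) = {t_rc}. Any stronger invariant extension must obtain its further conclusions from the antecedents E_i and the entire prototypes P_i. It has no separate access to the conjuncts of a prototype.

**Corollary 6.** *Let C be satisfiable. Some invariant extension derives C ⇝ D from 𝒦 iff there is a type t ⊇ t_rc such that ⟦πt⟧ ⊑_𝒦 D for every automorphism π of the skeleton.*

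**Example 4.** Take 𝒦₁ and C = Mam, with the canonical defaults numbered as in Example 2. Then t_rc = {c, e₁, e₂, p₂}. The only remaining label is p₁, which is incompatible with p₂. So every invariant extension draws *exactly the same conclusions about Mam as RC does*.

The computation is unchanged for the full ontology of [5, Example 3], where Mem and Nuc are existential restrictions. The inheritance-based closure of [5] does infer the membrane there. It therefore cannot be modified into an invariant extension without losing that inference. ∎

## 5 Tractable Invariant Extensions

### 5.1 Two Decision Procedures

Both procedures start from 𝒦°, and the sets S_i now refer to 𝒟°. Both accept immediately if C is unsatisfiable.

The first applies the skeptical construction of Giordano and Gliozzi [6] to the canonical defaults.

**Procedure** BlockClosure(𝒦, C ⇝ D)

1. Let k be the rank of C, and set S := S_k.
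2. For j = k − 1, …, 0:
   - let N be the set of d ∈ S_j ∖ S_{j+1} for which C[S ∪ {d}] is satisfiable;
   - if C[S ∪ N] is satisfiable, set S := S ∪ N, and otherwise leave the loop.
3. Accept iff C[S] ⊑_𝒦 D.

The second accepts or rejects whole layers, as in Nebel's linear base revision [15]. Draw an edge from a canonical default E ⇝ P to a canonical default E′ ⇝ P′ if P ⊑_𝒦 E′ and P ≢_𝒦 P′. This graph is acyclic because the graph of the blocks is. The *depth* of a default is the length of a longest path starting from it. A *layer* consists of all canonical defaults with a given rank and depth.

**Procedure** LayeredClosure(𝒦, C ⇝ D)

1. List the non-empty layers L₁, …, L_q by decreasing rank and, within a rank, by decreasing depth. Set S := ∅.
2. For j = 1, …, q: if C[S ∪ L_j] is satisfiable, set S := S ∪ L_j.
3. Accept iff C[S] ⊑_𝒦 D.

**Proposition 7.** *Both procedures run in polynomial time, using classical EL⊥ subsumption tests. Both define invariant extensions that are strictly stronger than RC. Furthermore:*

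1. *BlockClosure is cumulative: if it accepts C ⇝ D, it draws the same conclusions about C and about C ⊓ D.*
2. *If 𝒦 has a ranked model, then it has one that satisfies exactly the EL⊥ defaults accepted by LayeredClosure.*

Thus LayeredClosure shares with RC its tractability, both invariance properties, and its characterisation by a single ranked model.

**Example 5.** In 𝒦₂, the defaults for Mam, Vert and Cell have (rank, depth) equal to (1, 2), (0, 1) and (0, 0), respectively. For C = Mam, both procedures keep the first and the third. Both conclude Mam ⇝ Mem. ∎

### 5.2 The Exact Extent of Inheritance

Let C be satisfiable. A canonical default E ⇝ P is *overridden* for C if rc(C) ⊑_𝒦 E and rc(C) ⊓ P is unsatisfiable. Let S_C be the set of canonical defaults that are not overridden. We call C *unambiguous* if C[S_C] is satisfiable, so that overriding settles all its conflicts. This can be tested in polynomial time.

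The basic test for drowning concerns a property about which the ontology says nothing else.

**Proposition 8.** *Let 𝒦 contain B ⇝ W, where the concept name W has no other occurrence in 𝒦. Let C be a satisfiable concept not containing W, with C ⊑_𝒦 B. Consider the following statements.*

1. *BlockClosure derives C ⇝ W from 𝒦.*
2. *Some invariant extension derives C ⇝ W from 𝒦.*
3. *rc(C) ⊓ B^♯ is satisfiable.*

*Then 1 implies 2, and 2 implies 3. If C is unambiguous, all three are equivalent.*

The concept Mam is unambiguous in both ontologies of Example 1. Statement 3 fails for 𝒦₁ and holds for 𝒦₂. For ambiguous concepts, the symmetry condition of Corollary 6 can be a further obstacle.

**Example 6.** Following [6, Example 8], take the GCI Tax ⊓ NoTax ⊑ ⊥ and the defaults

> Student ⇝ Young, Student ⇝ NoTax, Employee ⇝ Tax.

Let C = Student ⊓ Employee. There are two canonical defaults, and exchanging them is an automorphism of the skeleton. The types containing t_rc are t_rc, t_rc ∪ {p₁} and t_rc ∪ {p₂}. Only the one containing the prototype of Student entails Young. So no invariant extension derives C ⇝ Young, although statement 3 holds. ∎

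There is also an optimality statement for arbitrary conclusions. Call a closure *grounded* if, whenever it derives C ⇝ D from ⟨𝒯, 𝒟⟩ for a satisfiable C, there is S ⊆ 𝒟 such that C[S] is satisfiable and C[S] ⊑_𝒦 D.

**Proposition 9.** *BlockClosure is grounded. If C is unambiguous, BlockClosure derives every default C ⇝ D that any grounded, syntactically independent extension of RC derives from the same ontology.*

## 6 The Role of the Assumptions

**Remark 1.** Each invariance condition is needed for the negative result of Example 4.

To drop (SI), run BlockClosure on 𝒟• in place of 𝒟°. This gives an extension of RC that satisfies (CE) and derives Mam ⇝ Mem from 𝒦₁.

To drop (CE), proceed as follows for satisfiable C. Collect the concept names A such that rc(C) ⊓ A is satisfiable and some canonical default E ⇝ P has rc(C) ⊑_𝒦 E and P ⊑_𝒦 A. Reason from the conjunction of rc(C) with these names if it is satisfiable, and from rc(C) otherwise. By Proposition 4 this extension satisfies (SI), and it too derives Mam ⇝ Mem from 𝒦₁. ∎

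The positive results depend on the language. Definition 1 applies verbatim to ALC, where the limit on inheritance is more severe.

**Proposition 10.** *Let ⊢ be an invariant extension of RC for ALC. Let 𝒦 contain B ⇝ W, where the concept name W has no other occurrence in 𝒦 and does not occur in C. If C is satisfiable and 𝒦 ⊨ B ⇝ ¬C, then 𝒦 ⊬ C ⇝ W.*

In a model of 𝒦₂, a minimal instance of Cell that belonged to Mam would also be minimal in Vert and in Mam, which is impossible. So 𝒦₂ ⊨ Cell ⇝ ¬Mam, and the proposition applies. Neither closure of Section 5 is therefore the restriction of an invariant extension for ALC.

## 7 Related Work

The tension between inheritance and invariance is known for Boolean languages. Lehmann [12] discussed the dependence of lexicographic closure on the presentation of the defaults. Weydert's paradox [16] sets inheritance by exceptional subclasses against invariance under equivalence and change of representation. Jaeger [10] studied representation independence for nonmonotonic inference in general. More recently, Heyninck, Booth, Meyer and Spiegel [9] compared notions of equivalence and language independence for propositional conditional bases and tested existing operators against them.

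These works are the closest to ours. The negative arguments for Boolean languages cannot simply be carried over, as Example 5 and Proposition 10 show. We are not aware of an earlier classification of the closures satisfying such conditions, or of a tractable proper extension of RC for EL⊥ satisfying them.

Refinements of RC include the lexicographic [12], inheritance-based [4], relevant [3], multipreference [7] and skeptical [6] closures. All work with the defaults as given. The selection strategies of Section 5 come from [6] and [15]. What we add is the canonical input on which they become invariant, and the matching limits.

Merging cycles of defaults is related to the Loop rule of Kraus, Lehmann and Magidor [11], who also showed that disjunction is dispensable in preferential derivations between propositional Horn assertions. Our canonical form plays a role like that of the Guigues–Duquenne basis for strict implications [8]. Conservative extensions in EL are studied in [14]. The product construction in Appendix B is in the spirit of constructions used for fusions of DLs [2].

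## 8 Conclusions

**Contribution.** We have classified the invariant extensions of RC for EL⊥. RC can be strengthened within this class at polynomial cost. For an unambiguous subclass, an otherwise unconstrained property of a superclass can be inherited exactly when the whole prototype of that superclass is compatible with the RC conclusions about the subclass. When it is incompatible, no invariant extension can infer the property, whatever its running time.

**Future Work.** We have not determined which selection functions give tractable closures, or which give closures defined by ranked models. Classifications for ALC and for languages with nominals also remain open. Our proofs use generic elements, which are unavailable in ALC, and they duplicate domain elements, which nominals forbid.

## Appendix A: Universal Models and the Canonical Form

We use the standard canonical model construction for EL⊥ (cf. [1]). Suppose that 𝒯• has a model. Define an interpretation ℐ with one element x_B for each concept B that is satisfiable with respect to 𝒯•. Put

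- x_B ∈ A^ℐ iff 𝒯• ⊨ B ⊑ A;
- (x_B, x_{B′}) ∈ r^ℐ iff 𝒯• ⊨ B ⊑ ∃r.B′.

Induction on D gives

> x_B ∈ D^ℐ iff 𝒯• ⊨ B ⊑ D. (1)

So ℐ satisfies exactly the GCIs entailed by 𝒯•. We call x_B the *generic element* of B.

We also use the following immediate property of ranked interpretations:

> if min_R(X) ⊆ Y^R ⊆ X^R, then min_R(Y) = min_R(X). (2)

**Proof of Lemma 2.** If 𝒯• has no model, then 𝒟• = ∅ by Proposition 1(2), and all claims are immediate. Otherwise, take any model of 𝒯•. For each default d = E ⇝ F in 𝒟•, of rank i say, take a further model of 𝒯• with an element y_d in E ⊓ H(S_i). Form the disjoint union of these models. Give y_d the rank of d, and give all other elements a rank above those of the y_d.

If E ⇝ F has rank i, every minimal instance of E is some y_d of rank j ≤ i. This element satisfies H(S_j), and E ⇝ F ∈ S_j, so it satisfies F. We thus have a ranked model of 𝒦. It refutes every GCI refuted by the initial model, and every antecedent of 𝒟• is non-empty in it. Together with Proposition 1(1), this proves items 1 and 2.

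For item 3, induction along the forward chaining gives 𝒯• ⊨ C ⊓ H(S) ⊑ C[S]. Conversely, if C[S] is satisfiable, its generic element satisfies C ⊓ H(S), because C[S] is closed under S. By (1), every EL⊥ consequence of C ⊓ H(S) is then a consequence of C[S]. ∎

**Lemma 11.** *At every stage of CanonicalForm, the following hold for each part G and each antecedent E of G.*

1. *min_R(E) = min_R(P_G) in every ranked model R of 𝒦. In particular, P_G is satisfiable.*
2. *E[G] ⊑_𝒦 P_G.*

*Proof.* For singletons, item 1 follows from (2), and item 2 is immediate. Suppose that a cycle G₁ → … → G_n → G₁ is merged into G, and put M_j = min_R(P_{G_j}). Indices are read cyclically.

The concept P_{G_j} is subsumed by an antecedent of G_{j+1}, whose set of minimal instances is M_{j+1}. So the height of P_{G_j} is at least that of P_{G_{j+1}}. Around a cycle, these heights must all be equal. It follows that M_j ⊆ M_{j+1} for all j, so the M_j coincide. Their common value is contained in the extension of P_G, and P_G is subsumed by each P_{G_j}. Now (2) gives item 1. Satisfiability follows from Lemma 2(2).

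For item 2, forward chaining from an antecedent of G_j yields P_{G_j}, and hence an antecedent of G_{j+1}. Continuing around the cycle yields P_G. ∎

**Lemma 12.** *Suppose that 𝒦 has a ranked model. Let a finite set of defaults be partitioned so that the graph is acyclic and every P_G is satisfiable. Then ℐ has a ranking in which, for every part G, the generic element of P_G is the only minimal instance of each antecedent of G.*

*Proof.* Number the parts 0, …, q − 1 so that edges lead to smaller numbers. The P_G are pairwise inequivalent, since equivalent ones would form a cycle. Give the generic element of P_G the number of G as its rank, and give all other elements rank q.

Let E be an antecedent of G. The generic element of P_G belongs to E. If the generic element of P_{G′} belongs to E for some G′ ≠ G, then G′ → G by (1), so its rank is larger. ∎

Applied to the blocks, Lemma 12 gives a ranked model R_𝒦 of 𝒦. It satisfies exactly the GCIs entailed by 𝒦, and it contains a generic element for every satisfiable concept.

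**Proof of Proposition 3.** Suppose that B belongs to G, with P_G ⊑_𝒦 B ⊑_𝒦 E. Lemma 11 and (2) give min_R(B) = min_R(E) = min_R(P_G) in every model R. Hence 𝒦 ⊨ B ⇝ P_G. In R_𝒦 the generic element of P_G is minimal in B, so 𝒦 ⊨ B ⇝ D implies P_G ⊑_𝒦 D.

Suppose that B belongs to no block. Add the tautology B ⇝ B as a new singleton part. The graph remains acyclic. Indeed, a simple cycle that leaves the new part and returns through blocks G₁, …, G_n gives P_{G_n} ⊑_𝒦 B ⊑_𝒦 E for an antecedent E of G₁. If n = 1, then B belongs to G₁. If n > 1, then G_n → G₁ closes a cycle among the blocks.

Lemma 12 now gives a model of 𝒦 in which the generic element of B ⊓ B is minimal in B. So 𝒦 ⊨ B ⇝ D implies B ⊑_𝒦 D. The converse is trivial. ∎

**Proof of Proposition 4.** There are at most |𝒟| merges. Each graph is computed with O(|𝒟|²) subsumption tests on concepts of size O(|𝒦|), and so is step 3. Each canonical default uses a different antecedent from 𝒟, so |𝒟°| ≤ |𝒟|.

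By Lemma 11, every model of 𝒦 satisfies 𝒦°. Conversely, let R satisfy 𝒦°, and let E ⇝ F lie in a block G. Choose a most general antecedent E′ considered for G in step 3, with E ⊑_𝒦 E′. Then R satisfies E′ ⇝ P_G, either because this default is canonical or because 𝒯• ⊨ E′ ⊑ P_G. Hence

> min_R(E′) ⊆ (P_G)^R ⊆ E^R ⊆ (E′)^R.

By (2), min_R(E) = min_R(E′) ⊆ F^R. So R satisfies ⟨𝒯•, 𝒟•⟩, and hence 𝒦.

For uniqueness, call a satisfiable B *essential* if B^♯ ≢_𝒦 B and no strictly more general concept has a prototype equivalent to B^♯. By Proposition 3, the ranked models determine prototypes up to equivalence, and therefore determine which concepts are essential. We show that the essential concepts are, up to equivalence, the canonical antecedents.

An essential B belongs to some block G, so it is subsumed by a most general antecedent E of G. Since E^♯ = P_G = B^♯, we have B ≡_𝒦 E. In particular E ≢_𝒦 P_G, so step 3 keeps its class.

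Conversely, let E ⇝ P_G be canonical, so that E^♯ = P_G ≢_𝒦 E. Suppose that E ⊑_𝒦 B and B^♯ ≡_𝒦 P_G. If B belonged to no block, we would have E ⊑_𝒦 B ≡_𝒦 P_G, which is false. So B belongs to a block. This block is G, because distinct blocks have inequivalent prototypes. Thus B is subsumed by an antecedent of G, and the maximality of E gives B ≡_𝒦 E.

Hence 𝒟° contains exactly one default E ⇝ E^♯ for each class of essential concepts. This proves the "only if" direction of the last claim. The "if" direction follows because each ontology is rank equivalent to its canonical form. ∎

## Appendix B: Proof of the Classification

In Lemmas 13–15, ⊢ is an arbitrary invariant extension of RC.

Let Σ₁, …, Σ_n be disjoint sets of names, and let ℐ_j interpret Σ_j over a domain Δ_j. Let Δ ⊆ Δ₁ × … × Δ_n project onto every factor. The *glued interpretation* 𝒥 has domain Δ and reads the names of Σ_j in coordinate j:

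- u ∈ A^𝒥 iff u_j belongs to A in ℐ_j;
- (u, v) ∈ r^𝒥 iff (u_j, v_j) belongs to r in ℐ_j.

For every concept X over Σ_j,

> u ∈ X^𝒥 iff u_j belongs to X in ℐ_j. (3)

This follows by induction on X. In the existential case, surjectivity of the projection lifts a successor of u_j to a successor of u.

**Lemma 13.** *In this setting, let 𝒪_j = ⟨𝒯_j, 𝒟_j⟩ be an ontology over Σ_j. Let 𝒯 consist of all the 𝒯_j and finitely many further GCIs true in 𝒥. Assume that:*

1. *each ℐ_j satisfies 𝒯_j, and every GCI over Σ_j true in ℐ_j is entailed by 𝒪_j;*
2. *some ranking makes ℐ₁ a model of 𝒪₁;*
3. *the ontologies ⟨𝒯, 𝒟_j⟩ are all rank equivalent.*

*Then, for every j and every default α over Σ_j, we have 𝒪_j ⊢ α iff ⟨𝒯, 𝒟₁⟩ ⊢ α.*

*Proof.* Rank the elements of 𝒥 by their first coordinates. By (3) and surjectivity, this is a model of ⟨𝒯, 𝒟₁⟩, and hence of every ⟨𝒯, 𝒟_j⟩. A GCI over Σ_j entailed by ⟨𝒯, 𝒟_j⟩ therefore holds in 𝒥. It then holds in ℐ_j, so it is entailed by 𝒪_j. By (CE), 𝒪_j ⊢ α iff ⟨𝒯, 𝒟_j⟩ ⊢ α. Now apply (SI). ∎

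**Lemma 14.** *An injective renaming of the concept and role names in 𝒦 and α does not change whether 𝒦 ⊢ α.*

*Proof.* If 𝒦 has no ranked model, neither has its renamed copy, and both derive everything by (E1). Otherwise, by passing through a third copy, we may assume that the new names are disjoint from the old ones. Denote the renaming by a prime.

Glue R_𝒦 and its renamed copy along the diagonal. Add the axiom X ≡ X′ for each side X of a default in 𝒟 ∪ {α}. These axioms hold in the glued interpretation and make the two DBoxes rank equivalent. By (E2), they also make α and α′ interchangeable as conclusions. Lemma 13 gives the claim. ∎

We now associate a reference ontology with each skeleton s = (m, Θ). An *up-set* is a set U ⊆ Θ that contains every type containing one of its members. Choose a concept name Q_U for each up-set U. Let 𝒯_s consist of

> ⊤ ⊑ Q_Θ, Q_∅ ⊑ ⊥, and Q_U ⊓ Q_V ⊑ Q_Z whenever U ∩ V ⊆ Z.

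For a label λ, let Q_λ be the name of the up-set {t ∈ Θ | λ ∈ t}. Put

> 𝒦_s = ⟨𝒯_s, {Q_{e_i} ⇝ Q_{p_i} | 1 ≤ i ≤ m}⟩.

By Lemma 14, the choice of names is immaterial.

Let ℐ_s have domain Θ and interpret Q_U as U. It satisfies 𝒯_s. Every concept over these names is 𝒯_s-equivalent to Q_U, where U is its extension in ℐ_s. Hence 𝒯_s entails every GCI over these names that is true in ℐ_s.

**Lemma 15.** *Let C be satisfiable, and let s = (m, Θ) be the skeleton of (𝒦, C). For a concept D, let U be the up-set {t ∈ Θ | ⟦t⟧ ⊑_𝒦 D}. Then*

> 𝒦 ⊢ C ⇝ D iff 𝒦_s ⊢ Q_c ⇝ Q_U.

*Proof.* By (SI) and Proposition 4, we may replace 𝒦 by 𝒦°. Take a primed copy of all names in 𝒦, C and D. Choose the original names, the primed names and the names of 𝒦_s pairwise disjoint.

Write R = R_𝒦. For an element x of R, let tp(x) be the set of labels λ with x ∈ ⟦λ⟧^R. This is a type, because R is a model of 𝒦. Glue R, its primed copy and ℐ_s over

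> Δ = {(x, y, t) | tp(x) = tp(y) = t, and if both x and y belong to D^R then t ∈ U}.

We check that the projections are onto. For a type t, let g_t be the generic element of ⟦t⟧. By (1), tp(g_t) = t, and g_t ∈ D^R iff t ∈ U. So for every x with tp(x) = t, both (x, g_t, t) and (g_t, x, t) lie in Δ. Taking x = g_t covers the third coordinate.

Add the axioms

> ⟦λ⟧ ≡ ⟦λ⟧′ ≡ Q_λ for every label λ, and D ⊓ D′ ≡ Q_U.

The first group holds in the glued interpretation because tp(x) = tp(y) = t. The inclusion D ⊓ D′ ⊑ Q_U holds by the definition of Δ. Its converse holds because every element whose type lies in U satisfies D.

The first group also makes the three DBoxes rank equivalent. So Lemma 13 applies. Call the combined ontology ℳ. By Lemmas 13 and 14 and (E2), the statement 𝒦 ⊢ C ⇝ D is equivalent to each of

> ℳ ⊢ C ⇝ D and ℳ ⊢ C ⇝ D′.

By (E2), it is therefore equivalent to ℳ ⊢ C ⇝ D ⊓ D′, and hence to ℳ ⊢ Q_c ⇝ Q_U. Lemma 13, applied to the third factor, completes the proof. ∎

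**Proof of Theorem 5.**

*Each ⊢_σ is an invariant extension.* Proposition 4 and condition 3 of Definition 3 make ⊢_σ well defined and give (SI). Condition (E1) holds because the selected types contain t_rc. Condition (E2) is immediate. Condition (E3) holds because σ(s) is non-empty and ⟦t⟧ is satisfiable for every type t.

Under the hypothesis of (CE), the relations ⊑_𝒦 and ⊑_{𝒦′} agree on concepts over the names of 𝒦 and α. By Lemma 2(2), the two ontologies have the same 𝒟•, and CanonicalForm can run identically on both. The satisfiability of C, the skeleton and the tests ⟦t⟧ ⊑ D also agree. This proves (CE).

*Every invariant extension arises in this way.* Given ⊢ and a skeleton s, put

> ℱ_s = {U | U is an up-set and 𝒦_s ⊢ Q_c ⇝ Q_U}.

By (E2), this family is closed under intersection and under passing to larger up-sets. Choose a pair (𝒦, C) with skeleton s. Lemma 15 with D = rc(C), together with (E1), shows that {t | t ⊇ t_rc} ∈ ℱ_s. Lemma 15 with D = ⊥, together with (E3), shows that ∅ ∉ ℱ_s.

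The finite family ℱ_s therefore has a least member. This member is non-empty and consists of types containing t_rc. Let σ(s) be the set of its minimal types. Then an up-set U lies in ℱ_s iff σ(s) ⊆ U.

For a permutation π, the renaming Q_U ↦ Q_{πU} turns 𝒦_s into 𝒦_{πs}, and sends the name for c to the name for c. Lemma 14 gives σ(πs) = πσ(s), so σ is a selection function. By Lemma 15, ⊢ and ⊢_σ agree for satisfiable C. By (E1), they agree for unsatisfiable C.

*The selection function is unique.* Let (𝒦, C) have skeleton s, and let U be an up-set. Form 𝒦_U by adding ⟦t⟧ ⊑ Q for all t ∈ U, where Q is a new name. Every ranked model of 𝒦 becomes a model of 𝒦_U when Q is interpreted as the union of these ⟦t⟧. So the skeleton is unchanged.

In the corresponding expansion of R_𝒦, the generic element of ⟦t⟧ belongs to Q iff t ∈ U. Hence 𝒦_U ⊢_σ C ⇝ Q iff σ(s) ⊆ U. The closure thus determines which up-sets contain σ(s). By condition 2 of Definition 3, this determines σ(s). ∎

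**Proof of Corollary 6.** If ⊢_σ derives C ⇝ D, take any t ∈ σ(s). Every automorphic image of t also lies in σ(s), so t has the required property.

Conversely, given t, let σ(s) be its orbit under the automorphisms of s. The members of the orbit have equal size. They all contain t_rc, since automorphisms fix t_rc. Put σ(πs) = πσ(s) for every permutation π, which is well defined because the orbit is stable under automorphisms. On all other skeletons select {t_rc}. Then σ is a selection function, and ⊢_σ derives C ⇝ D. ∎

## Appendix C: Remaining Proofs

**Proof of Proposition 7.** The time bounds follow from Propositions 1 and 4, since computing C[S] takes O(|S|²) tests.

After the canonical form has been computed, every test except the last concerns conjunctions of the concepts ⟦λ⟧. Neither procedure depends on the numbering of the defaults. So each ends with C[S] ≡_𝒦 ⟦t⟧ for a type t determined by the skeleton, compatibly with permutations.

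In both procedures the final S contains S_k, where k is the rank of C. For LayeredClosure, this holds because S_k is the union of an initial segment of the layers and C[S_k] is satisfiable. Hence t ⊇ t_rc, and Theorem 5 applies with σ(s) = {t}. Example 5 shows that both closures are strictly stronger than RC.

*Item 1.* We may assume that C is satisfiable. Let S be the final set computed for C. Suppose that C[S] ⊑_𝒦 D, and put C′ = C ⊓ D. We use three facts about sets S′ of canonical defaults.

- For every S′, we have C′[S′] ⊑_𝒦 C[S′].
- If S′ ⊆ S, then C[S] ⊑_𝒦 C′[S′], so C′[S′] is satisfiable. This holds because C[S] is subsumed by C′ and closed under S′.
- If S′ ⊇ S, then C[S′] ⊑_𝒦 C′, so C′[S′] ≡_𝒦 C[S′].

By the first two facts, C and C′ have the same rank. They also show, inductively, that every round completed for C is completed for C′ with the same set N. By the third fact, an interrupted round has the same outcome for both concepts, and the final concepts are equivalent.

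*Item 2.* An element *violates* a layer if it belongs to E but not to P for some E ⇝ P in that layer. Give each element of ℐ the rank

> ∑ {2^{q−j} | the element violates L_j}.

Let C be satisfiable, and let S be the union of the accepted layers. Consider a rejected layer L_j. An instance of C that violates no accepted layer before L_j must violate L_j, by Lemma 2(3).

So the instances of C that violate no accepted layer violate exactly the rejected layers, and they all have the same rank. The generic element of C[S] is one of them. Any other instance of C has the same pattern of violations before the first accepted layer that it violates, and therefore has a larger rank.

It follows that the minimal instances of C all belong to C[S] and include its generic element. By (1), this ranked interpretation satisfies C ⇝ D iff C[S] ⊑_𝒦 D. For unsatisfiable C it satisfies every C ⇝ D. It is a model of 𝒦 because it satisfies 𝒯• and the RC of 𝒦, which includes 𝒟. ∎

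**Lemma 16.** *If C is unambiguous, BlockClosure ends with S = S_C.*

*Proof.* No default in S_k is overridden, because rc(C) is satisfiable and closed under S_k. Suppose that S_k ⊆ S ⊆ S_C at the start of a round. Every overridden default fails its individual test, since C[S] ⊑_𝒦 rc(C). The other defaults of that rank pass both the individual and the joint tests, since C[S_C] is satisfiable. ∎

**Proof of Proposition 8.** Since C is satisfiable, so is B. Thus B ⇝ W lies in a block G, and B^♯ = P_G. The name W does not occur in 𝒯•, so no satisfiable concept without W is subsumed by W.

Statement 1 implies statement 2 by Proposition 7. Assume statement 2. By Theorem 5, some type t ⊇ t_rc has ⟦t⟧ ⊑_𝒦 W. One of the concepts ⟦λ⟧ with λ ∈ t must then mention W, and the only candidate is P_G. So ⟦t⟧ ⊑_𝒦 rc(C) ⊓ B^♯. As ⟦t⟧ is satisfiable, statement 3 follows.

Now assume statement 3, and let C be unambiguous. Choose a most general antecedent E considered for G in step 3 of CanonicalForm, with B ⊑_𝒦 E. It is satisfiable and does not contain W, so E ≢_𝒦 P_G. Hence E ⇝ P_G is canonical, and by statement 3 it is not overridden. Since C ⊑_𝒦 E, we get C[S_C] ⊑_𝒦 P_G ⊑_𝒦 W. Lemma 16 gives statement 1. ∎

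**Proof of Proposition 9.** Let S be the final set computed by BlockClosure for a satisfiable C. Let S′ ⊆ 𝒟 be the union of the blocks G for which some canonical default E ⇝ P_G is used in computing C[S]. The concept C[S] is subsumed by all consequents in S′, so C[S] ⊑_𝒦 C[S′]. The converse follows by induction along the computation of C[S], using Lemma 11(2). Thus BlockClosure is grounded.

Let ⊢ be a grounded, syntactically independent extension of RC. Suppose that 𝒦 ⊢ C ⇝ D, with C unambiguous. By (SI), (E1) and (E2), we have 𝒦° ⊢ C ⇝ D ⊓ rc(C). So there is S″ ⊆ 𝒟° such that C[S″] is satisfiable and subsumed by D ⊓ rc(C). Such a set contains no overridden default. Hence C[S_C] ⊑_𝒦 C[S″] ⊑_𝒦 D, and Lemma 16 applies. ∎

**Proof of Proposition 10.** Suppose that 𝒦 ⊢ C ⇝ W. Let W′ be a new name, and let 𝒦′ = ⟨𝒯, 𝒟′⟩ result from replacing W by W′. Adding W ≡ W′ is conservative over each of 𝒦 and 𝒦′, and makes them rank equivalent. So 𝒦′ ⊢ C ⇝ W′ by (CE), (SI) and (E2).

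Now let 𝒯⁺ extend 𝒯 instead by

> W ⊑ W′ ⊔ C, W′ ⊑ W ⊔ C, C ⊓ W ⊓ W′ ⊑ ⊥.

Every ranked model of 𝒦 becomes a model of ⟨𝒯⁺, 𝒟⟩ when W′ is interpreted as W ⊓ ¬C. The symmetric statement holds for 𝒦′. Both extensions are therefore conservative, and C remains satisfiable in them.

In all models of either extension, the minimal instances of B lie outside C, where W and W′ agree. So ⟨𝒯⁺, 𝒟⟩ and ⟨𝒯⁺, 𝒟′⟩ are rank equivalent. By (CE) and (SI), the ontology ⟨𝒯⁺, 𝒟⟩ derives both C ⇝ W and C ⇝ W′. It derives C ⇝ C by (E1), and hence C ⇝ ⊥ by (E2). This contradicts (E3). ∎
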